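# On maximizing welfare when incentives need not be exact

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much welfare can be obtained with polynomial communication when $m$ items are sold to $n$ selfish players. Our main result is for fractionally subadditive (XOS) utility functions. For every small $\epsilon>0$ we give a mechanism with approximation ratio $\Omega(\log\log(1/\epsilon)/\log(1/\epsilon))$, independently of $n$ and $m$. If the other players are honest, an honest player receives at least $1-\epsilon$ times the expected benefit of her best deviation. For $\epsilon=0.01$ the ratio is $1/24$. The mechanism has polynomial expected communication, and uses demand queries to randomly diluted versions of the utility functions.

We also determine the power of algorithms that maximize expected welfare over a fixed range of distributions, up to a factor of $1-\epsilon$. Let $t=\min\{m,1/\epsilon\}$. For fractionally subadditive utility functions, the best ratio that such algorithms achieve with polynomial communication is $\Theta(\max\{1/n,\ \log\log t/\log t\})$. In particular, the $\Omega(\log\log m/\log m)$ ratio of Feige and of Dobzinski, Fu and Kleinberg for subadditive utility functions is optimal among maximal in distributional range mechanisms. For submodular utility functions and $n\ge\log t$, the ratio of such algorithms is at most $2^{-(\log\log t)^{1/2-o(1)}}$.

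## 1 Introduction

A seller has $m$ items and faces $n$ players. Player $i$ has a private utility function $w_i$ over sets of items. The seller seeks disjoint sets $S_1,\dots,S_n$ of large welfare $\sum_i w_i(S_i)$. Each player seeks to maximize her expected *benefit*, which is her utility minus her payment.

If the players simply follow instructions, the problem is well understood. By rounding a linear program (LP), Feige [11] obtained half of the optimum welfare for subadditive utility functions, and a $1-1/e$ fraction for fractionally subadditive ones. Polynomial communication does not allow better ratios [5].

No constant ratio is known when honesty has to be in the interest of the players, even for submodular utility functions. The best published ratios are $\Omega(1/\log\log m)$ for fractionally subadditive functions, by Rubinstein and Singla [17], and $\Omega(1/(\log\log m)^3)$ for subadditive functions, by Assadi, Kesselheim and Singla [1]. Both mechanisms use posted prices.

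Section A.7 of [11] proposes a different route, building on Lavi and Swamy [13]. Each player keeps each item of her tentative set with probability $1/k$. The LP is solved for utility functions that anticipate this dilution, and VCG payments are charged. With $k=\Theta(\log m/\log\log m)$, it is unlikely that any item is overdemanded. Feige neglects this unlikely event on the grounds that players can reasonably be assumed to ignore a $1-\epsilon$ factor in their benefit. Dobzinski, Fu and Kleinberg [4] give an exactly truthful version with the same ratio of $\Omega(\log\log m/\log m)$.

This raises two questions. How much welfare can be obtained if players really do ignore a $1-\epsilon$ factor in their benefit? And is the logarithmic loss inherent in the use of VCG payments?

Our main result (Theorem 4) is that for fractionally subadditive utility functions, Feige's assumption removes all dependence on the size of the auction. For every fixed $\epsilon>0$ there is an $\epsilon$-truthful mechanism with a constant approximation ratio and polynomial expected communication. Like the mechanisms of [11, 4], it asks demand queries about diluted utility functions.

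We know of no earlier result of this kind even for general submodular functions. Dughmi, Roughgarden, Vondrák and Yan [8] obtained one for sums of matroid rank functions. For submodular functions and some fixed $\epsilon>0$, a constant ratio is impossible with polynomially many value queries [10]. It is also impossible in polynomial time from succinct descriptions, unless $NP\subseteq P/poly$ [7].

The second question concerns *maximal in distributional range* (MIDR) algorithms [3]. These maximize expected welfare over a fixed set of distributions, and VCG payments make them truthful in expectation. Ruling out a constant ratio for efficient MIDR algorithms was suggested in [4]. The results of [10, 7] do so in their respective models, but do not bound communication. In the communication model, nearly tight bounds are known for deterministic ranges [15].

We prove that the ratio $\Theta(\log\log m/\log m)$ is optimal for MIDR algorithms, already for fractionally subadditive functions (Theorem 8). Thus they are far weaker than posted price mechanisms. The theorem also gives the optimal ratio when maximization is only approximate.

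For submodular functions we show that MIDR algorithms lose more than any power of $\log\log m$ (Theorem 9). Hence the constant ratio that convex rounding gives for sums of matroid rank functions [9] cannot be extended to all submodular functions, whatever queries are allowed.

### 1.1 Utility functions, communication and incentives

Utility functions are monotone and have $w(\emptyset)=0$. A function is *submodular* if the marginal utility of an item never increases as the set grows. It is *fractionally subadditive* if it is a maximum of nonnegative additive functions (see Proposition 9 of [11]). It is *subadditive* if $w(S\cup T)\le w(S)+w(T)$. Each class is contained in the next, and each is closed under sums.

An algorithm is a randomized communication protocol in which player $i$ knows only $w_i$. Input utilities are multiples of $2^{-b}$ and are at most $2^b$. "Polynomial" means polynomial in $n$, $m$ and $b$. Our negative results hold with $b=m$. An algorithm has *ratio* $\rho$ if on every input its expected welfare is at least $\rho$ times the optimum, which we denote by $OPT$. Logarithms are to base 2 unless written $\ln$.

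We use two notions of approximate incentives, both studied in [8, 10].

1. **$\epsilon$-truthful mechanisms.** Suppose that all players other than $i$ are honest. Then the expected benefit of player $i$ from honesty must be nonnegative, and at least $1-\epsilon$ times her expected benefit from any other strategy. Payments must be nonnegative, so the condition cannot be met by subsidizing the players.

2. **$\epsilon$-maximal algorithms.** For a profile $w=(w_1,\dots,w_n)$ and a distribution $\mathcal D$ over allocations, let $w(\mathcal D)=E_{\mathcal D}[\sum_i w_i(S_i)]$. Let $\mathcal A(w)$ be the output distribution of algorithm $\mathcal A$ on input $w$. These distributions form the *range* of $\mathcal A$. The algorithm is $\epsilon$-maximal if for all inputs $w,w'$,
$$w(\mathcal A(w))\ge(1-\epsilon)\,w(\mathcal A(w')).$$
MIDR algorithms are the case $\epsilon=0$.

## 2 Rounding with diluted utility functions

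For an integer $r\ge1$, the *diluted* function $w^{(r)}(S)$ is the expected utility of a subset that contains each item of $S$ independently with probability $1/r$. This is the function $w^*$ of [11]. The following proposition is essentially Proposition 3 of [11].

**Proposition 1** *Let $w$ be fractionally subadditive. If a random set $S'\subseteq S$ contains each item of $S$ with probability at least $\theta$, then $E[w(S')]\ge\theta w(S)$. Consequently $w^{(r')}\ge\frac{r}{r'}w^{(r)}$ whenever $r'\ge r$.*

**Proof:** Take a nonnegative additive function that is at most $w$ and agrees with $w$ on $S$, and use linearity of expectation. For the consequence, dilute first with probability $1/r$ and then with probability $r/r'$. □

Fix an integer $k\ge6$, and let
$$\gamma=(e/k)^{k-1}.$$
Then $\gamma<1/16$. Give every player a positive integer *level* $\ell_i$. A player of higher level will be diluted more, and will be better protected from competition. A fractional solution $x\ge0$ is *feasible* if
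$$\sum_i\frac1{\ell_i}\sum_{S\ni j}x_{i,S}\le1\ \text{ for every item } j,\qquad \sum_S x_{i,S}\le1\ \text{ for every player } i.\tag{1}$$
When all levels are 1, these are the constraints of the usual welfare maximizing LP.

We round a feasible solution as follows. The procedure does not use the utility functions.

1. **Tentative sets.** Independently, each player $i$ draws a set $T_i$, which equals $S$ with probability $x_{i,S}$ and is empty with the remaining probability.

2. **Eligibility.** Player $i$ is *eligible* for item $j$ if $j\in T_i$ and
$$\sum_{i':\ \ell_{i'}\ge\ell_i,\ j\in T_{i'}}\frac1{\ell_{i'}}\le k.$$

3. **Item allocation.** Independently for each item, choose at most one recipient. Each eligible player $i$ is chosen with probability exactly $1/(k\ell_i)$.

Step 3 is well defined. The sum in step 2 for an eligible player of lowest level includes all eligible players, so the probabilities add up to at most 1.

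**Proposition 2** *Let player $i$ have level $\ell$ and a fractionally subadditive utility function, and let $V=\sum_S x_{i,S}w_i^{(k\ell)}(S)$. Her expected utility after rounding is between $(1-\gamma^\ell)V$ and $V$.*

**Proof:** Condition on $T_i=S$ and fix $j\in S$. Let $Z$ be the sum of $\ell/\ell_{i'}$ over the players $i'\ne i$ with $\ell_{i'}\ge\ell$ and $j\in T_{i'}$. It is a sum of independent variables in $[0,1]$, and $E[Z]\le\ell$ by (1). Since $k^a\le1+(k-1)a$ for $a\in[0,1]$, we have $E[k^Z]\le e^{(k-1)\ell}$. Player $i$ is ineligible only if $Z>k\ell-1$. By Markov's inequality, this has probability at most
$$e^{(k-1)\ell}k^{1-k\ell}\le\gamma^\ell.$$

Let $F\subseteq S$ be the set of items for which she is eligible. Her final set is distributed as $R\cap F$, where $R$ is a dilution of $S$ with probability $1/(k\ell)$, independent of $F$. For fixed $R$, monotonicity and Proposition 1 place $E[w_i(R\cap F)]$ between $(1-\gamma^\ell)w_i(R)$ and $w_i(R)$. Now average over $R$ and $S$. □

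An LP with constraints (1) can be solved exactly by applying the ellipsoid method to its dual, with demand queries as the separation oracle [2, 5]. The solution has polynomial support. A player can answer demand and value queries about $w_i^{(r)}$ on her own, so the communication is polynomial in $n,m,b$ and the bit lengths of the other LP parameters.

**Corollary 3** *For fractionally subadditive utility functions there is a $\gamma$-maximal algorithm with ratio $(1-\gamma)/k$, whose communication is polynomial in $n,m,b$ and $\log k$.*

**Proof:** Set all levels to 1, maximize $\sum_{i,S}x_{i,S}w_i^{(k)}(S)$ subject to (1), and round. Let $W$ be the optimum of this LP. By Proposition 2, every distribution in the range has welfare at most $W$, and the output has welfare at least $(1-\gamma)W$. By Proposition 1, $W\ge OPT/k$. □

## 3 An almost truthful mechanism

Corollary 3 with VCG payments is not enough for our purpose. The rounding error is small relative to the *utility* of a player, but she may be paying almost all of this utility. Her *benefit* can then be much smaller than the error. The conversion from approximate maximization to approximate truthfulness in [8] needs an error that is polynomially small in $n$, which would prevent a constant ratio.

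We cover the error by giving players a chance of a discount. A player who can barely afford her set at the discounted price needs a chance of a further discount, and so on without end. To preserve welfare the total discount must be bounded, so successive discounts must shrink. The rounding errors must then shrink even faster. This is what the levels achieve.

Let $\lambda_\ell=\ell/(\ell+1)$. The mechanism is as follows.

1. **Random levels.** Choose the levels independently, with $\Pr[\ell_i=\ell]=2^{-\ell}$ for $\ell\ge1$.

2. **The LP.** Find $x$ that maximizes $\sum_i\lambda_{\ell_i}V_i(x)$ subject to (1), where
$$V_i(x)=\sum_S x_{i,S}w_i^{(k\ell_i)}(S).$$
If inconsistent answers prevent the computation from producing a feasible solution within its time bound, use $x=0$.

3. **Payments.** For each $i$, compute the optimum $W_{-i}$ of the same LP without player $i$. Charge her $D_i/\lambda_{\ell_i}$, where
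$$D_i=W_{-i}-\sum_{i'\ne i}\lambda_{\ell_{i'}}V_{i'}(x).$$
Given $x$, only the other players are queried in computing $D_i$.

4. **Rounding.** After all queries have been answered, round $x$ as in Section 2.

**Theorem 4** *Let $k\ge6$. For fractionally subadditive utility functions, this mechanism is $16(e/k)^{k-1}$-truthful and has ratio at least $1/(3k)$. Its expected communication is polynomial in $n,m,b$ and $\log k$. So is its expected running time, given demand and value oracles for the diluted functions.*

Thus $\epsilon$-truthfulness is obtained with $k=O(\log(1/\epsilon)/\log\log(1/\epsilon))$, and $k=8$ suffices for $\epsilon=0.01$.

We prove the theorem through three propositions. For the first two, fix a player $i$. Fix also the levels and utility functions of the other players, who are honest. Then $D_i\ge0$, because the restriction of $x$ to the other players is feasible.

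Let $W(\ell)$ be the optimum of the LP for the true utility functions when $\ell_i=\ell$, and define
$$U_\ell=\frac{W(\ell)-W_{-i}}{\lambda_\ell}\ge0.$$
Let $V(\ell)$ and $D(\ell)$ be the values of $V_i(x)$ and $D_i$ when she is honest and has level $\ell$. Then
$$U_\ell=V(\ell)-D(\ell)/\lambda_\ell.\tag{2}$$
In particular, the numbers $U_\ell$ are bounded by her utility for the set of all items.

**Proposition 5** *Conditioned on $\ell_i=\ell$, every strategy gives player $i$ expected benefit at most $U_\ell$. Honesty gives her at least $U_\ell-\gamma^\ell V(\ell)$.*

**Proof:** Whatever she does, the solution $x$ is feasible. By Proposition 2, her expected utility is at most $V_i(x)$, computed with her true function. Hence her expected benefit is at most
$$\frac{\sum_{i'}\lambda_{\ell_{i'}}V_{i'}(x)-W_{-i}}{\lambda_\ell}\le U_\ell.$$
The second claim follows from Proposition 2 and (2). □

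The next proposition is the main step. It bounds the utility at one level by the benefit available at the next level.

**Proposition 6** *For every $\ell\ge1$, $\ U_{\ell+1}\ge\frac{\ell}{(\ell+1)^3}V(\ell)$.*

**Proof:** Let $x$ be the solution chosen when player $i$ is honest at level $\ell$. Let $x^-$ be an optimal solution without her, and let $\theta=\ell/(\ell+1)$. We construct a solution for the case $\ell_i=\ell+1$. Player $i$ keeps her variables from $x$, and the other players use $\theta x+(1-\theta)x^-$.

The change of level multiplies her contribution to every item constraint by $\theta$. So the load on an item is $\theta$ times its old load under $x$, plus $1-\theta$ times its load under $x^-$. The player constraints also hold, so the new solution is feasible.

By Proposition 1, her diluted utility is at least $\theta V(\ell)$. The other players contribute $W_{-i}-\theta D(\ell)$ to the objective. By (2), $D(\ell)\le\lambda_\ell V(\ell)$. Therefore
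$$U_{\ell+1}\ge\theta V(\ell)-\frac{\theta D(\ell)}{\lambda_{\ell+1}}\ge\theta\Big(1-\frac{\lambda_\ell}{\lambda_{\ell+1}}\Big)V(\ell)=\frac{\ell}{(\ell+1)^3}V(\ell).$$
□

**Proposition 7** *If all players are honest, the expected welfare is at least $OPT/(3k)$.*

**Proof:** An optimal allocation $O_1,\dots,O_n$ satisfies (1) for every choice of levels. By Proposition 1, its objective value is at least $\sum_i w_i(O_i)/(k(\ell_i+1))$. All weights $\lambda_\ell$ are below 1, so by Proposition 2 the expected welfare is at least $1-\gamma$ times the optimum of the LP. Finally,
$$E\Big[\frac1{\ell_i+1}\Big]=2\ln2-1,\qquad(1-\gamma)(2\ln2-1)>\frac13.$$
□

We now derive Theorem 4.

**Proof:** Let $U=\sum_{\ell\ge1}2^{-\ell}U_\ell$. By Proposition 5, no strategy gives player $i$ expected benefit above $U$. By Propositions 5 and 6, honesty falls short of $U$ by at most
$$\sum_{\ell\ge1}2^{-\ell}\gamma^\ell V(\ell)\le\sum_{\ell\ge1}2\gamma^\ell(\ell+1)^3\cdot2^{-(\ell+1)}U_{\ell+1}\le16\gamma U.$$
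The last step uses $(\ell+1)^3\le8^\ell$ and $8\gamma<1$. So honesty gives at least $(1-16\gamma)U\ge0$. Averaging over the levels of the other players proves the incentive claim. Proposition 7 gives the ratio.

The mechanism solves $n+1$ linear programs. Their coefficients have bit length polynomial in $m,b,\log k$ and the logarithms of the levels. Since the levels have geometric tails, the expected cost is polynomial. □

## 4 The limits of maximizing over a range

Throughout this section $t=\min\{m,1/\epsilon\}$, with $t=m$ when $\epsilon=0$. We assume that $t$ exceeds a sufficiently large absolute constant.

**Theorem 8** *Let $\mathcal A$ be an $\epsilon$-maximal algorithm for $n\ge2$ players with fractionally subadditive utility functions, with expected communication at most $2^{m^{1/4}}$. Its ratio is*
$$O\Big(\max\Big\{\frac1n,\ \frac{\log\log t}{\log t}\Big\}\Big).$$
*For fixed $n$ and $t\to\infty$, its ratio is at most $1/n+o(1)$.*

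This bound is tight. Giving all items to the player who values them most is MIDR and has ratio $1/n$. The other term is achieved by Corollary 3 when $t=1/\epsilon$, and by [4] when $t=m$. Since [4] applies to all subadditive functions, the case $\epsilon=0$ is settled for that class too.

**Theorem 9** *Let $\mathcal A$ be an $\epsilon$-maximal algorithm for $n\ge\log t$ players with submodular utility functions, with expected communication at most $2^{m^{1/4}}$. Its ratio is at most*
$$2^{-\Omega(\sqrt{\log\log t}\,/\log\log\log t)}.$$

Here is an overview. Suppose that each player wants one of many random sets. In a good allocation, the items that lie in all the chosen sets have to be rationed. Consequently, the bundle of some player carries a statistical *trace* of the set chosen by another player.

We offer the first player a small bonus for traces of sets on a private list. An algorithm that maximizes over its range must notice whether this list meets the list of sets wanted by the second player. This requires it to solve set disjointness.

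The range might also contain allocations with spurious traces, which earn the bonus in either case. We handle this by choosing a list size at which longer lists no longer increase the maximum appreciably.

### 4.1 Random sets and their traces

Let $Q=\lfloor t^{1/100}\rfloor$, so that $m\ge Q^{100}$ and $\epsilon\le Q^{-100}$. Players can be removed by giving them zero utility. We shall work with $n\ge2$ players and a density $p\le1/2$ that satisfy
$$p^{-n}\le Q.\tag{3}$$
Then $n\le2^n\le Q$ and $p\ge Q^{-1/2}$. Set
$$\beta=Q^{-4},\qquad\tau=Q^{-6},\qquad\sigma=Q^{-13},\qquad\kappa=Q^{-18}.$$
We identify a set with its indicator vector. For $z\in[0,1]^m$, let $\mu(z)=\frac1m\sum_jz_j$.

**Proposition 10** *There are sets of items $A_y$, indexed by $2^{\lfloor m^{0.68}\rfloor}$ labels $y$, with the following property. Take at most $2n$ distinct labels, and a function $f$ with $|f|\le1$ of the corresponding membership bits of an item. The average of $f$ over the items is within $\sigma$ of its expectation on independent bits of mean $p$.*

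**Proof:** Put each item in each set independently with probability $p$. Fix $2n$ labels and one of their at most $Q^2$ membership patterns. By Hoeffding's inequality, the frequency of this pattern deviates from its expectation by more than $\sigma/Q^2$ with probability at most
$$2e^{-2mQ^{-30}}\le2e^{-2m^{0.7}}.$$
There are at most $Q^22^{2m^{0.69}}$ choices of labels and pattern. So with positive probability no such deviation occurs. Summing over patterns gives the claim. □

Fix such a family. For a set $J$ of at most $n$ labels, define
$$\chi_J(j)=\prod_{y\in J}\big(1_{A_y}(j)-p\big),\qquad\hat z(J)=\frac1m\sum_jz_j\chi_J(j).$$
Let $\psi(a)=(\max\{|a|-\tau,0\})^2$. The *trace* in $z$ of a set $Y$ of labels is
$$\Phi_Y(z)=\sum_{J:\ |J|\le n}|J\cap Y|\,\psi(\hat z(J)).$$
It is nonnegative, and it is additive over disjoint sets $Y$.

Write $\partial_j=m\,\partial/\partial z_j$. The functions to which we apply this notation have continuous first derivatives that are piecewise smooth along lines parallel to the axes. By integration, a marginal utility is an average of $\partial_j/m$, and a difference between successive marginal utilities is an average of $\partial_j\partial_{j'}/m^2$. Thus the signs of these derivatives establish monotonicity and submodularity.

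Adding a small perturbation to a concave function of the set size is a familiar way to construct submodular functions (see [14]). Here it is important that the size of the perturbation does not depend on $m$. Let $G(z)=3\mu(z)-\mu(z)^2$.

**Proposition 11** *Let $Y$ be any set of labels. Let $\delta$ be any set function with values in $[0,2^{-m}]$ and $\delta(\emptyset)=0$. Then $\beta G+\kappa\Phi_Y-\delta$ is a monotone submodular utility function with values at most $3\beta$.*

**Proof:** Fix $z\in[0,1]^m$. Let $L>0$ sets $J$ satisfy $|\hat z(J)|>\tau$, and let $f$ be the sum of $\mathrm{sign}(\hat z(J))\chi_J$ over these sets. For $J\ne J'$, the product $\chi_J\chi_{J'}$ has expectation zero on independent bits. By Cauchy–Schwarz and Proposition 10,
$$L^2\tau^2\le\frac1m\sum_jf(j)^2\le L+L^2\sigma.$$
As $\sigma\le\tau^2/2$, we get $L\le2Q^{12}$.

On $[-1,1]$ the functions $\psi,\psi',\psi''$ are bounded by 2 in absolute value, and they vanish on $(-\tau,\tau)$. Hence $\Phi_Y$, $|\partial_j\Phi_Y|$ and $|\partial_j\partial_{j'}\Phi_Y|$ are at most
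$$4nQ^{12}\le\frac{\beta}{2\kappa}.$$
Also $G\le2$, $\partial_jG\ge1$ and $\partial_j\partial_{j'}G=-2$.

So $\beta G+\kappa\Phi_Y$ is at most $3\beta$ and vanishes on the empty set. Its marginal utilities are at least $\beta/(2m)$, and they decrease by at least $\beta/m^2$ whenever an item is added. Subtracting $\delta$ changes these two quantities by at most $2\cdot2^{-m}$, which is less than either bound. □

Next we show that without traces, all players together receive no more than the equivalent of one wanted set.

**Proposition 12** *For every allocation $S_1,\dots,S_n$ and distinct labels $y_1,\dots,y_n$,*
$$\sum_i\mu(S_i\cap A_{y_i})\le p+3Q^{-3}+Q^7\sum_i\sum_{l\ne i}\Phi_{\{y_l\}}(S_i).$$

**Proof:** Let $A=\bigcap_lA_{y_l}$. Then
$$1_A=\sum_{J\subseteq\{y_1,\dots,y_n\}}p^{n-|J|}\chi_J.$$
The two terms with $J\subseteq\{y_i\}$ add up to $p^{n-1}1_{A_{y_i}}$. Every other $J$ contains some $y_l$ with $l\ne i$. Using $|a|\le2\tau+\psi(a)/\tau$, we obtain
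$$p^{n-1}\mu(S_i\cap A_{y_i})\le\mu(S_i\cap A)+2^{n+1}\tau+\frac1\tau\sum_{l\ne i}\Phi_{\{y_l\}}(S_i).$$
The sets $S_i$ are disjoint, so $\sum_i\mu(S_i\cap A)\le\mu(A)\le p^n+\sigma$. Sum over $i$, multiply by $p^{1-n}$, and use (3). □

### 4.2 Efficient maximization leaves no traces

Let $\mathcal A$ be an $\epsilon$-maximal algorithm with expected communication at most $2^{m^{1/4}}$, for either the submodular or the fractionally subadditive class. For any profile $v$ of real set functions, define
$$h(v)=\sup\{v(\mathcal D):\ \mathcal D\text{ in the range of }\mathcal A\}.$$
The function $h$ is monotone and positively homogeneous. If $\mathcal A$ has ratio $\rho$ and a positive multiple of $v$ is a legal input, then $h(v)\ge\rho\,OPT(v)$.

Let $N=2^{\lceil m^{2/3}\rceil}$.

**Lemma 13** *Let $\Lambda_1,\dots,\Lambda_n$ be disjoint sets of $N$ labels each. For every $i$ and $X\subseteq\Lambda_i$, let $v_i^X$ be a utility function in the class, with real values in $[0,3]$. Assume that $v_i^X(S)$ is nondecreasing in $X$. Then there are nonempty sets $X_i\subseteq\Lambda_i$ and a distribution $\mathcal D$ in the range of $\mathcal A$ such that, for $v=(v_1^{X_1},\dots,v_n^{X_n})$:*

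1. *$v(\mathcal D)\ge h(v)-Q^{-2}$.*
2. *$E_{\mathcal D}\big[\sum_i\max_{y\in X_i}\mu(S_i\cap A_y)\big]\le p+Q^{-2}$.*

**Proof:** A *configuration* $Z$ specifies, for every player $l$, a set $X_l\subseteq\Lambda_l$ and sets $Y_{i,l}\subseteq\Lambda_l$ for all $i\ne l$. Let $w_i^Z$ be the function
$$v_i^{X_i}+\beta G+\kappa\sum_{l\ne i}\Phi_{Y_{i,l}},$$
rounded down to a multiple of $2^{-m}$. By Proposition 11, it is the sum of $v_i^{X_i}$ and a monotone submodular function. So it is a legal input, and its values are at most 4. It is nondecreasing in all the sets of the configuration.

**Choosing a size.** In a *random configuration of size $s$*, for each $l$ independently, the $n$ sets $X_l$ and $Y_{i,l}$ are uniformly random disjoint subsets of $\Lambda_l$ of size $s$. Let $H(s)=E[h(w^Z)]$. This function is nondecreasing and has values in $[0,4Q]$.

Let $B=2^{\lceil m^{1/3}\rceil}$ and $\Delta=Q^{-30}$. Consider the sizes $(2B)^a$ for integers $0\le a\le Q^{32}$. They are all at most $N/n$, because $Q^{32}\le m^{0.32}$. So two consecutive sizes $s$ and $2Bs$ satisfy
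$$H(2Bs)\le H(s)+4Q^{-31}\le H(s)+\Delta/10.\tag{4}$$

Let $Z$ be a random configuration of this size $s$, and draw an allocation from $\mathcal A(w^Z)$. We claim that for every $i\ne l$,
$$E[\Phi_{X_l}(S_i)]\le Q^{-12}.\tag{5}$$

**The reduction.** Suppose that (5) fails for $i$ and $l$. In the set disjointness problem, Alice and Bob hold sets $I,I'\subseteq\{1,\dots,B\}$ and must decide whether they intersect. With bounded error this requires $\Omega(B)$ bits, even with public randomness [12, 16].

Using public randomness, they choose configurations $Z^1,\dots,Z^B$ of size $s$, uniformly subject to all their sets being disjoint. They define a configuration $Z^*$ by
$$X_l^*=\bigcup_{a\in I}X_l^a,\qquad Y_{i,l}^*=\bigcup_{a=1}^BY_{i,l}^a\ \cup\ \bigcup_{a\in I'}X_l^a.$$
Every other set of $Z^*$ is the union of the corresponding $B$ sets. Alice knows the utility function of player $l$, and Bob knows all the others. They run $\mathcal A$ on $w^{Z^*}$ and announce the utilities of the resulting bundles.

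Suppose that $I\cap I'=\emptyset$. The sets of $Z^*$ are then uniformly random disjoint sets of fixed sizes, each at most $2Bs$. They can be extended to a random configuration of size $2Bs$. By monotonicity and (4), the expected welfare is at most $H(s)+\Delta/10$.

Suppose instead that $a\in I\cap I'$. Every set of $Z^*$ contains the corresponding set of $Z^a$. Moreover, $Y^*_{i,l}$ contains the two disjoint sets $Y^a_{i,l}$ and $X^a_l$. So all utility functions for $Z^*$ dominate those for $Z^a$, and
$$w_i^{Z^*}\ge w_i^{Z^a}+\kappa\Phi_{X_l^a}-2^{-m}.$$
Evaluate $w^{Z^*}$ on $\mathcal A(w^{Z^a})$, which is in the range. Since $Z^a$ is a random configuration of size $s$, the failure of (5) gives
$$E[h(w^{Z^*})]\ge(1-\epsilon)H(s)+\kappa Q^{-12}-2^{-m}.$$
We have $\kappa Q^{-12}=\Delta$. Using $\epsilon$-maximality once more, the expected welfare of the run on $w^{Z^*}$ is at least
$$H(s)+\Delta-8Q\epsilon-2^{-m}\ge H(s)+\Delta/2.$$

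The welfare always lies in $[0,4Q]$. By Chebyshev's inequality, $O(Q^2/\Delta^2)\le m$ independent repetitions distinguish the two cases with error at most $1/10$. The expected communication is at most $m(2^{m^{1/4}}+\mathrm{poly}(m))=o(B)$. Stopping at ten times this bound adds at most $1/10$ to the error. This contradicts the lower bound for disjointness, and proves (5).

**Conclusion.** By (5), there is a configuration $Z$ of size $s$ for which $\mathcal D=\mathcal A(w^Z)$ satisfies
$$\sum_i\sum_{l\ne i}E_{\mathcal D}[\Phi_{X_l}(S_i)]\le n^2Q^{-12}\le Q^{-10}.$$
For each allocation, apply Proposition 12 to labels $y_i\in X_i$ that attain the maxima in item 2. The expectation in item 2 is then at most $p+4Q^{-3}\le p+Q^{-2}$.

For item 1, we have $v_i^{X_i}\le w_i^Z\le v_i^{X_i}+3\beta$ by Proposition 11. Hence
$$v(\mathcal D)\ge(1-\epsilon)h(w^Z)-3n\beta\ge h(v)-4Q\epsilon-3Q^{-3}\ge h(v)-Q^{-2}.$$
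□

### 4.3 Fractionally subadditive utility functions

We now prove Theorem 8.

**Proof:** First assume that $n^{2n}\le Q$. Let $p=Q^{-1/n}$, so that (3) holds and $p\le1/n^2$. Apply Lemma 13 to the fractionally subadditive functions
$$v_i^X(S)=\max_{y\in X}\mu(S\cap A_y),$$
where $v_i^\emptyset=0$. The two items of the lemma give a profile $v$ with $h(v)\le p+2Q^{-2}$.

Pick any labels $y_i\in X_i$, and give each item of $\bigcup_iA_{y_i}$ to a player whose set contains it. By Proposition 10, this has welfare at least $1-(1-p)^n-\sigma$. Since $mv$ is a legal input, the ratio $\rho$ satisfies
$$\rho\le\frac{p+2Q^{-2}}{np(1-np/2)-\sigma}\le\frac2n.$$
For fixed $n$ we have $p\to0$ as $t\to\infty$, and the middle expression tends to $1/n$.

If $n^{2n}>Q$, keep only $n_0$ players, where $n_0$ is the largest integer with $n_0^{2n_0}\le Q$. Then $\rho\le2/n_0$, and $n_0=\Theta(\log t/\log\log t)$. □

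### 4.4 Submodular utility functions

The functions of Section 4.3 are not submodular. The submodular functions that replace them give only a slight advantage to a bundle that is concentrated in a wanted set. We accumulate this advantage over many rounds, each of which shrinks the pool of items that a player wants.

This plan follows the density boosting argument of Dughmi and Vondrák [10], with Lemma 13 in place of their argument about value queries. Submodular functions with many preferred sets were introduced by Dobzinski and Vondrák [6]. We need a different construction, because our bundles may be concentrated in several preferred sets at once.

Let $d$ be the largest integer with $d\,2^{d^2}\le\log Q$. Then $d=\Theta(\sqrt{\log\log t})$, and we may assume that $d\ge8$. Use
$$p=2^{-d},\qquad n=2^{d^2}=p^{-d}.$$
Condition (3) holds, and $n\le\log t$. Define also
$$x_0=p/n,\qquad K=d^2+d+3,\qquad T=8\ln(2K),\qquad\eta=\frac1{48T}.$$
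Note that $\eta=\Omega(1/\log d)$.

**Proposition 14** *For every set $P$ of items there are monotone submodular utility functions $v^X$, one for each set $X$ of labels. They are nondecreasing in $X$ and have values in $[0,3]$. For nonempty $X$ and $u(S)=\max_{y\in X}\mu(S\cap P\cap A_y)$, they satisfy*
$$(1+\eta/8)\sqrt{u(S)}-2\sqrt{x_0}\ \le\ v^X(S)\ \le\ \sqrt{\mu(S\cap P)}+\sqrt{u(S)}.$$

The construction appears in Section A.1. We use it to prove Theorem 9.

**Proof:** For pools of items $P=(P_1,\dots,P_n)$, let $f^P$ be the profile with $f_i^P(S)=\sqrt{\mu(S\cap P_i)}$. Let $a(P)=h(f^P)/\sqrt n$. By Cauchy–Schwarz, $a(P)\le1$.

Start with every pool equal to the set of all items, and perform $d$ rounds. In each round take fresh sets $\Lambda_1,\dots,\Lambda_n$ of labels. Proposition 10 supplies more than the $dnN$ labels needed. Apply Lemma 13 to the functions of Proposition 14 for the current pools, obtaining $X_i$, $v$ and $\mathcal D$. Choose any $y_i\in X_i$, and let the new pools be $P_i'=P_i\cap A_{y_i}$.

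The lower bound of Proposition 14 gives
$$h(v)\ge(1+\eta/8)\,h(f^{P'})-2\sqrt{np}.$$
Its upper bound, together with Lemma 13 and Cauchy–Schwarz, gives
$$h(v)\le v(\mathcal D)+Q^{-2}\le h(f^P)+\sqrt{n(p+Q^{-2})}+Q^{-2}\le h(f^P)+2\sqrt{np}.$$
Thus $(1+\eta/8)\,a(P')\le a(P)+4\sqrt p$. After $d$ rounds the pools satisfy
$$a(P)\le(1+\eta/8)^{-d}+\frac{32\sqrt p}{\eta}\le2^{-\Omega(d/\log d)}.\tag{6}$$

Each final pool is an intersection of $d$ sets, and all the labels involved are distinct. By Proposition 10, $|\mu(P_i)-1/n|\le\sigma$, and $\mu(P_i\cap P_l)\le1/n^2+\sigma$ for $i\ne l$. The first two terms of inclusion–exclusion give $\mu(\bigcup_iP_i)\ge1/2$.

The additive functions $|S\cap P_i|$ are a legal input. So if $\mathcal A$ has ratio $\rho$, its range contains a distribution with
$$E\Big[\sum_i\mu(S_i\cap P_i)\Big]\ge\rho/2.$$
Since $\mu(P_i)\le2/n$, we have $f_i^P(S)\ge\sqrt{n/2}\,\mu(S\cap P_i)$. Hence $a(P)\ge\rho/3$. Comparison with (6) proves the theorem. □

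## 5 Some final remarks

1. We have not extended Theorem 4 to all subadditive functions. Its proof relies on Proposition 1, which fails for them. The guiding graph of [11] preserves half of the utility of every player, whereas our argument needs the rounding error to tend to zero with the level.

2. Theorem 4 needs demand queries about diluted functions. This costs only polynomial communication. For polynomial running time it is an assumption of the kind that [11] calls digestibility. We do not know whether ordinary demand queries suffice.

3. Theorems 8 and 9 concern $\epsilon$-maximal algorithms, and not all truthful or $\epsilon$-truthful mechanisms. In particular, they show that the dependence on $\epsilon$ in Corollary 3 is optimal, but a different method might improve the dependence in Theorem 4. We do not know whether Theorem 9 is tight.

## A Appendix

### A.1 Submodular functions with many preferred sets

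We prove Proposition 14, using the parameters of Section 4.4.

**Proof:** For $z\in[0,1]^m$, let
$$s=x_0+\frac1m\sum_{j\in P}z_j,\qquad r_y=\frac1{sm}\sum_{j\in P\cap A_y}z_j\in[0,1].$$
Let $\varphi(a)=e^a-1-a$ for $a\ge0$, and $\varphi(a)=0$ for $a<0$. Put $a_y=T(r_y-1/4)$, and define
$$F=K+\sum_{y\in X}\varphi(a_y),\qquad\Psi=\frac1T\ln\frac FK,\qquad v^X(z)=\sqrt s\,(1+\eta\Psi)-\sqrt{x_0}.$$
This function vanishes at $z=0$ and is nondecreasing in $X$.

**Few labels matter at any point.** Call a label $y\in X$ *active* if $r_y>1/4$. We claim that fewer than $K$ labels are active.

Take any $K$ labels, and let $C$ be the set of items that lie in more than $K/4$ of their sets. We have $K\le2n$, $p\le2^{-8}$, $2^{-K}=x_0/8$ and $\sigma\le x_0/8$. So Proposition 10 gives
$$\mu(C)\le2^Kp^{K/4}+\sigma\le x_0/4.$$
Summing over these $K$ labels,
$$s\sum_yr_y\le\frac K4(s-x_0)+K\mu(C)\le\frac{Ks}4.$$
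Hence they cannot all be active.

It follows that $1\le F/K\le1+\varphi(3T/4)\le e^{3T/4}$. So $0\le\Psi\le3/4$, and $0\le v^X\le3$.

**Monotonicity and submodularity.** For $a>0$ we have
$$0\le\varphi'(a)\le\varphi''(a)=e^a\le2(1+\varphi(a)).$$
Only active labels contribute to the derivatives, so $\sum_y\varphi'(a_y)\le2F$ and $\sum_y\varphi''(a_y)\le2F$. Regarding $\Psi$ as a function of the variables $r_y$, we get
$$\sum_y\Big|\frac{\partial\Psi}{\partial r_y}\Big|\le2,\qquad\sum_{y,y'}\Big|\frac{\partial^2\Psi}{\partial r_y\partial r_{y'}}\Big|\le T(2+4)=6T.$$

Items outside $P$ have no effect. For $j,j'\in P$ we have $\partial_js=1$ and $\partial_jr_y=(1_{A_y}(j)-r_y)/s$. Thus $|\partial_jr_y|\le1/s$ and $|\partial_j\partial_{j'}r_y|\le2/s^2$. By the chain rule,
$$|\partial_j\Psi|\le2/s,\qquad|\partial_j\partial_{j'}\Psi|\le(6T+4)/s^2.$$
Using $\Psi\ge0$, $T\ge1$ and $\eta=1/(48T)$, we conclude that
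$$\partial_jv^X\ge\frac{1/2-2\eta}{\sqrt s}\ge0,\qquad\partial_j\partial_{j'}v^X\le\frac{-1/4+\eta(6T+6)}{s^{3/2}}\le0.$$
So $v^X$ is monotone and submodular.

**The upper bound.** For a set $S$ we have $\sqrt s-\sqrt{x_0}\le\sqrt{\mu(S\cap P)}$. If $\Psi>0$ then some label is active, and hence $s<4u(S)$. So in all cases
$$\eta\sqrt s\,\Psi\le2\eta\sqrt{u(S)}\le\sqrt{u(S)}.$$

**The lower bound.** If $u(S)<x_0$, the claimed lower bound is negative. Otherwise, let $y$ attain $u(S)$, and let $S'=S\cap P\cap A_y$. At $S'$ we have $r_y\ge1/2$, so
$$F\ge1+\varphi(T/4)\ge e^{T/4}/2.$$
Therefore $\Psi\ge1/4-\ln(2K)/T=1/8$ at $S'$. By monotonicity,
$$v^X(S)\ge v^X(S')\ge(1+\eta/8)\sqrt{u(S)}-\sqrt{x_0}.$$
□
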